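# The Sample Complexity of Finding Locally Optimal Patterns in Arbitrarily Large Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling algorithms for pattern discovery come with precise $\varepsilon$–$\delta$ guarantees, but their sample size grows with the pattern space. Greedy algorithms avoid this dependence by settling for a local optimum, and pay for every step of the search instead. In this paper, we determine how many examples a local optimum requires. If each hypothesis has at most $k$ neighbors and the utility is an average, the answer is $\Theta(\log(k/\delta)/\varepsilon^2)$, the cost of estimating a single neighborhood. The algorithm extends to general utility functions, and its memory is independent of the hypothesis space. For neighborhoods whose fat-shattering dimension grows like $\gamma^{-\beta}$ down to scale $\gamma\approx\varepsilon$, the answer is $\varepsilon^{-\max\{2,1+\beta\}}$ up to logarithmic factors. For $\beta\le1$, the whole search therefore costs about as much as one step. For $\beta\ge2$, drawing a new sample in every step is essentially optimal, even for algorithms that may evaluate the entire hypothesis space on their data.

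## 1 Introduction

A discovery algorithm usually knows the utility of a pattern only through a sample. To guarantee that its result is nearly the best in a space $H$, it has to guard against all $|H|$ competitors. Scheffer and Wrobel [19] showed that the *memory* of such an algorithm can be made independent of $|H|$. Its *sample size* cannot, since about $\log|H|/\varepsilon^2$ examples are needed in general.

In very large or infinite spaces, one therefore looks for a hypothesis that no single modification improves by more than $\varepsilon$. Hill climbing finds one in $O(1/\varepsilon)$ steps, but each step depends on the data that guided the earlier ones. The standard remedy is a new sample for each step [10], which multiplies the sample size by $1/\varepsilon$. We determine when this factor is necessary. The following bounds are for averaging utilities and fixed confidence, with logarithmic factors omitted in the last two rows.

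| Neighborhoods | Estimating one neighborhood | Finding a local optimum (this paper) |
|---|---|---|
| at most $k$ elements | $\log k/\varepsilon^2$ | $\Theta(\log k/\varepsilon^2)$ |
| VC dimension $v$ | $v/\varepsilon^2$ | $\Theta(v/\varepsilon^2)$ |
| fat-shattering dimension $\gamma^{-\beta}$ | $\varepsilon^{-\max\{2,\beta\}}$ | $\Theta(\varepsilon^{-\max\{2,1+\beta\}})$ |

None of these bounds depends on $|H|$. For finite neighborhoods we also obtain a guarantee against *every* reachable competitor, in terms of its distance from the returned hypothesis.

Section 2 reviews related results, and Section 3 states the problem. We treat finite neighborhoods in Section 4 and arbitrary ones in Section 5. Section 6 proves the lower bound, and Section 7 discusses what remains open.

## 2 Prior Work

Racing algorithms [16] and their generalizations [19] certify global optimality by a union bound over $H$. PALO [10] certifies local optimality. With $k$ neighbors, its worst-case sample size is about $\log k/\varepsilon^3$.

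Reusing a sample across steps is the subject of adaptive data analysis [5, 8]. Running hill climbing through the Ladder [6] again gives the exponent $3$, and the Shaky Ladder [12] lowers it to $5/2$. For recent work on optimal rates for adaptive queries, see [11, 15]. The lower bounds of that field [14, 20] use an adversary who chooses each query after seeing the previous answers. They do not directly apply here, because our hypothesis space is fixed in advance and the algorithm may inspect all of it.

We use several known ideas.

- Section 4 selects a hypothesis by exponential weights [17, 22]. Its guarantee is a statistical form of Ekeland's variational principle [9].
- Section 5 uses chaining [7], covers built from a small auxiliary sample [1], counting of short transcripts [6, 8], and iterative correction of weights [13]. Lemma 2 belongs to adaptive data analysis. We prove it as a tool and claim no priority for its rate.
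- Section 6 rests on the fact that a good estimate of a high-dimensional mean gives away the examples that produced it [4]. Beta priors are used for this purpose in [21], and identified examples are excluded from later queries in [14, 20]. What is new is that the exclusion is built into a fixed hypothesis space, so that looking ahead does not help.

## 3 Problem Setting

Let $D$ be an unknown distribution on an instance space $X$. We take $X$ to be countable to avoid questions of measurability.

**Definition 1 (Approximate local optimum problem).** *Let $H$ be a set of hypotheses and $f:H\to[0,1]$ a utility function determined by $D$. Let each $h$ have a neighborhood $N(h)\subseteq H$ with $h\in N(h)$. Given $0<\varepsilon,\delta<1$, some $h_0\in H$, and independent examples from $D$, find an $h\in H$ such that, with confidence $1-\delta$,*
$$f(h')\le f(h)+\varepsilon\quad\text{for all }h'\in N(h).$$

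We count the examples drawn. The algorithm knows $H$ and $N$ and may read its examples repeatedly. We write $\mathrm{dist}(h,h')$ for the least number of steps that lead from $h$ to $h'$.

Section 4 describes the utility only through a confidence bound, as in [19].

**Definition 2 (Confidence bound).** *Let $\hat f(h)$ be an estimate computed from $m$ examples. Then $E$ is a confidence bound if $\Pr[|\hat f(h)-f(h)|>E(m,\delta)]\le\delta$ for every fixed $h$ and all $m,\delta$.*

Sections 5 and 6 concern *instance-averaging* utilities, $f(h)=\mathbb E\,u(h,x)$ for a known $u$ with values in $[0,1]$.

**Definition 3 (Local dimension).** *A neighborhood $N(h)$ $\gamma$-shatters $x_1,\dots,x_n$ if there are numbers $r_i$ such that, for every $\sigma\in\{\pm1\}^n$, some $h'\in N(h)$ satisfies $\sigma_i(u(h',x_i)-r_i)\ge\gamma$ for all $i$. Let $\dim(\gamma)$ be one plus the largest number of instances that are $\gamma$-shattered by a single neighborhood, and let*
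$$\Gamma=\sup\{\gamma\dim(\gamma):2^{-11}\varepsilon\le\gamma\le1\}.$$

The dimension of $H$ itself may be infinite. The notation $\tilde O$ hides factors that are polylogarithmic in $1/\varepsilon$ and in its argument.

## 4 Finite Neighborhoods in Constant Memory

Assume $|N(h)|\le k$, and list each neighborhood with exactly $k$ entries, repeating some if necessary. Every word $w$ over $\{1,\dots,k\}$ then leads from $h_0$ to a hypothesis $h_w$.

The algorithm in Table 1 makes a single random choice among all short paths. It rewards the estimated utility of the endpoint and charges for the length. Estimates at intermediate hypotheses do not enter a path's weight, so errors cannot accumulate along the path.

**Table 1.** Algorithm Path Sampling

---

**Input:** $h_0,k,\varepsilon,\delta$. **Output:** an approximate local optimum.

1. **Let** $\rho=\delta/(5k)$ and $L=\lceil6/\varepsilon\rceil$.
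2. Draw $M$ examples, where $M$ satisfies
$$E(M,\rho^{2j})\le j\varepsilon/6\quad\text{for all integers }j\ge1.\tag{1}$$
3. **Let** $\hat Z=0$.
4. **For** each word $w$ with $|w|\le L$:
   - (a) **Let** $\hat W(w)=\rho^{\,2|w|-6\hat f(h_w)/\varepsilon}$ and add it to $\hat Z$.
   - (b) With probability $\hat W(w)/\hat Z$, make $h_w$ the stored hypothesis.
5. **Return** the stored hypothesis.

---

The algorithm keeps a constant number of hypotheses and numbers, one word, and the statistics of one estimate. The sample can stay in the database.

For a bound of the form $E(m,\delta)=a(\ln(b/\delta)/m)^c$ with $b\ge1$ and $0<c\le1$, condition (1) follows from its case $j=1$. Such bounds hold for averages. They also hold for the subgroup utilities $g|p-p_0|$, $g^2|p-p_0|$ and $\sqrt g\,|p-p_0|$ of [19], because the first two, and the square of the third, are Lipschitz functions of three averages.

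**Theorem 1.** *Let $f$ be any utility function whose confidence bound satisfies (1). With confidence $1-\delta$, Path Sampling returns a hypothesis $h=h_w$ such that*

*(a) $f(h')\le f(h)+\varepsilon\cdot\mathrm{dist}(h,h')$ for all $h'\in H$, and*

*(b) $f(h)\ge f(h_0)+\varepsilon(|w|/6-1)$.*

*For instance-averaging utilities, $M=\lceil36\ln(8k/\delta)/\varepsilon^2\rceil$ suffices.*

*Proof.* Let $W(w)=\rho^{\,2|w|-6f(h_w)/\varepsilon}$, and let $Z$ be the sum of $W$ over all finite words. These weights do not depend on the sample. The empty word $\emptyset$ has weight at least $1$. Since $k\rho\le1/5$, the words longer than $L$ have total weight at most $\sum_{\ell>L}\rho^{\ell-L}\le1/4$. Hence $Z$ is finite, and the enumerated words have weight at least $Z/2$.

Call $w$ *bad* if it violates (a) or (b). If it violates (a), it has an extension $w'$ by some $r\ge1$ letters with $f(h_{w'})>f(h_w)+\varepsilon r$. Then $W(w)<\rho^{4r}W(w')$. The pair $(w',r)$ determines $w$, so these words have total weight at most $Z\sum_{r\ge1}\rho^{4r}$.

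If $w$ violates (b), then $W(w)<\rho^{|w|+6}W(\emptyset)$. These words have total weight at most $\rho^6Z\sum_{\ell\ge0}(k\rho)^\ell$. Altogether, the bad words have weight at most $2\rho^4Z$.

Now let $Y(w)=\hat W(w)/W(w)$. By (1), every fixed $w$ satisfies
$$\Pr[Y(w)<\rho]\le\rho^2,\qquad \mathbb E\,Y(w)\le\rho^{-1}+\sum_{j\ge1}\rho^{-j-1}\rho^{2j}\le\frac2\rho .$$
By Markov's inequality, with probability at least $1-2\rho^2$ the words with $Y(w)\ge\rho$ carry at least half of the enumerated $W$-weight. In that case the final value of $\hat Z$ is at least $\rho Z/4$.

Step 4 selects $w$ with probability $\hat W(w)/\hat Z$. A bad word is therefore selected with probability at most
$$2\rho^2+\frac4{\rho Z}\cdot\frac2\rho\cdot2\rho^4Z=18\rho^2\le\delta.$$
The value of $M$ follows from Hoeffding's bound $E(m,\delta)=\sqrt{\ln(2/\delta)/(2m)}$. $\diamond$

The sample size is optimal for $k\ge2$ and small $\varepsilon,\delta$. When $N(h)=H$ for all $h$, the problem includes agnostic learning, which needs $\Omega((v+\ln(1/\delta))/\varepsilon^2)$ examples for VC dimension $v$ [3, Chapter 5]. With $k$ hypotheses we can have $v=\lfloor\log_2k\rfloor$.

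Applying the theorem at several radii improves the dependence on distance to nearly a square root. The result is an Occam bound in which each competitor is described relative to the *output*, although the output depends on the data.

**Corollary 1.** *For instance-averaging utilities, $m$ examples suffice to find an $h$ such that, with confidence $1-\delta$, every $h'$ with $d=\mathrm{dist}(h,h')\ge1$ satisfies*
$$f(h')-f(h)\le C\ln(2d)\sqrt{d\ln(2k/\delta)/m},$$
*where $C$ is an absolute constant.*

*Proof.* For $i\ge0$, let $r_i=4096^i$ and $\varepsilon_i=C_0(i+1)\sqrt{r_i\ln(2k/\delta)/m}$. Then $64\le\varepsilon_{i+1}/\varepsilon_i\le128$. Let $I$ be the first index with $\varepsilon_I\ge1$, and put $h^{(I)}=h_0$.

For $i=I-1,\dots,0$, obtain $h^{(i)}$ by running Path Sampling from $h^{(i+1)}$ on new examples. Use neighborhoods of radius $r_i$, error $\varepsilon_i$ and failure probability $\delta/2^{i+1}$. These neighborhoods have at most $k^{r_i}$ elements. For a large constant $C_0$, run $i$ therefore needs at most $m/(2(i+1)^2)$ examples, and the total is at most $m$.

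With confidence $1-\delta$, all runs succeed. Property (a) also holds at level $I$, trivially. If run $i$ selects a word of length $\ell$, then (b) at level $i$ and (a) at level $i+1$ give
$$\varepsilon_i(\ell/6-1)\le f(h^{(i)})-f(h^{(i+1)})\le128\,\varepsilon_i(\ell/4096+1),$$
so $\ell<2048$. For $h=h^{(0)}$, summing over the runs gives $\mathrm{dist}(h^{(i)},h)\le r_i$ and $f(h)\ge f(h^{(i)})-\varepsilon_i$.

Thus $d\le r_i$ implies $f(h')\le f(h^{(i)})+2\varepsilon_i\le f(h)+3\varepsilon_i$. For $i>I$ the final bound is trivial. Choose the least $i$ with $r_i\ge d$. $\diamond$

## 5 Arbitrary Neighborhoods

Numeric thresholds and real-valued parameters make neighborhoods infinite. We handle them in two stages. A small new sample splits the current neighborhood into finitely many components at each scale. The means of these components are then estimated on samples that are reused throughout the search.

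### 5.1 Splitting a Neighborhood into Scales

We use the covering bound of [2]. On any $n$ instances, the functions $u(h',\cdot)$ with $h'\in N(h)$ have a cover of radius $\gamma$ in the maximum norm with at most $\exp(C\dim(\gamma/4)\ln^2(2n/\gamma))$ elements. Here $C$ is an absolute constant.

Let $K=\lceil3/\varepsilon\rceil$, $s=\lceil\log_2(32/\varepsilon)\rceil$, and $\gamma_j=2^{-j}$ for $0\le j\le s$. Put
$$V_j=1+C\dim(\gamma_j/32)\ln^2(32n/\gamma_j),\qquad \eta_j=\frac8n\Big(V_j+\ln\frac{4K(s+1)}\delta\Big).$$
Let $n$ be the least integer with $2\sum_j\gamma_j\eta_j\le\varepsilon/(16s)$. Since $\gamma_j\dim(\gamma_j/32)\le32\Gamma$, we have $n=\tilde O((\Gamma+\ln(1/\delta))/\varepsilon)$.

Given $h$, draw $n$ examples. The *sample distance* of $z,z'\in N(h)$ is the maximum of $|u(z,x)-u(z',x)|$ over these examples. Let $C_0=\{h\}$. For $j\ge1$, let $C_j$ be a maximal subset of $N(h)$ whose pairwise sample distances exceed $\gamma_j$. The covering bound gives $|C_j|\le e^{V_j}$.

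Give each $z\in C_j$ a parent $z'\in C_{j-1}$ at sample distance at most $\gamma_{j-1}$. Let $q_z$ be the function $u(z,\cdot)-u(z',\cdot)$, truncated to $[-4\gamma_j,4\gamma_j]$. For $z\in C_s$, let $z_j$ be its ancestor in $C_j$, with $z_s=z$.

**Lemma 1.** *With probability at least $1-\delta/(2K)$:*

*(a) every $z\in C_s$ satisfies $|f(z)-f(h)-\sum_{j=1}^s\mathbb E\,q_{z_j}|\le\varepsilon/16$, and*

*(b) for every $h'\in N(h)$, some $z\in C_s$ satisfies $|f(h')-f(z)|\le\varepsilon/8$.*

*Proof.* For a pair $z,z'\in N(h)$, write $\Delta=|u(z,\cdot)-u(z',\cdot)|$. We first show that, with the stated probability, for all $j$ and all pairs,
$$\text{sample distance}\le\gamma_j\quad\Longrightarrow\quad\Pr[\Delta>2\gamma_j]\le\eta_j.\tag{2}$$

Suppose that a pair violates (2), and draw $n$ further examples. Since $\eta_jn\ge8$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $\eta_jn/2$ of them have $\Delta>2\gamma_j$. Take a cover of radius $\gamma_j/8$ on all $2n$ examples. Two of its elements then differ by more than $3\gamma_j/2$ on at least $\eta_jn/2$ new examples and on no old one.

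Exchange the $i$-th old and new example at random, independently for each $i$. For a fixed pair of cover elements, the event just described has probability at most $2^{-\eta_jn/2}$. So (2) fails at scale $j$ with probability at most $2e^{2V_j}2^{-\eta_jn/2}\le\delta/(2K(s+1))$.

Now assume (2). A pair at sample distance at most $\gamma_j$ satisfies
$$\mathbb E(\Delta-2\gamma_j)_+\le\sum_{i\le j}\int_{2\gamma_i}^{4\gamma_i}\Pr[\Delta>t]\,dt\le2\sum_i\gamma_i\eta_i\le\frac{\varepsilon}{16s}.$$
Each of the $s$ truncations therefore changes a mean by at most $\varepsilon/(16s)$, which gives (a). For (b), choose $z\in C_s$ within sample distance $\gamma_s$ of $h'$. Then $\mathbb E\Delta\le2\gamma_s+\varepsilon/16\le\varepsilon/8$. $\diamond$

### 5.2 Reusing a Sample

Consider the following protocol between a *client* and an *estimator*, lasting at most $K$ rounds. The client has private randomness that is independent of the estimator's examples. In each round:

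1. The client presents a list of at most $R$ functions $q:X\to[0,1]$. The list is determined by its randomness and its earlier notes.
2. The estimator reports an estimate of every $\mathbb E q$.
3. The client makes a *note* in $\{1,\dots,R\}$, determined by its randomness, its earlier notes and the estimates. It then forgets the estimates.

The estimator in Table 2 answers from the lowest of several layers. Each layer is checked against the next, and a disagreement is repaired by reweighting both. Higher layers are repaired less often, and with high probability the top layer is never repaired.

**Table 2.** Algorithm Layered Estimation

---

**Input:** $K$, $R$, accuracy $\alpha\le1$, failure probability $\delta$.

1. **Let** $J\ge1$ be least with $2^J\ge\max\{K,(J+1)/\alpha\}$. **Let** $T=2^J$, $\tau=\alpha/(J+1)$, $\Lambda=\ln(9TR/\delta)$ and $m=\lceil48(J+1)T\Lambda/\tau\rceil$.
2. Draw samples $S_0,\dots,S_J$ of size $m$, and let $P_i$ denote the average over $S_i$. Initialize functions $F_0=\dots=F_J=0$ on $X$. Write $e_i(q)=P_i[(1+F_i)q]$.
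3. **For** each list presented:
   - (a) **While** some $i\ge1$ and some listed $q$ satisfy $|e_{i-1}(q)-e_i(q)|>\tau$, take the first such pair and make a *correction of type $i$*:
     - **Let** $\sigma$ be the sign of $e_{i-1}(q)-e_i(q)$.
     - **Let** $F_{i-1}:=F_{i-1}-\tau\sigma q$ and $F_i:=F_i+\tau\sigma q/2$.
     - **If** $T/2^i$ corrections of type $i$ have been made in total, **Then Abort**.
   - (b) **Report** $e_0(q)$ for every listed $q$.

---

**Lemma 2.** *With probability at least $1-\delta$, Layered Estimation does not abort and all its reports are within $\alpha$ of the true means. It draws $O(J^3T\Lambda/\alpha)$ examples, where $T=O(K+\alpha^{-1}\ln(2/\alpha))$.*

*Proof.* The sample size follows from steps 1 and 2. Let $T_i=T/2^i$, and consider the potential
$$\Phi=\sum_{i=0}^J2^iP_i[F_i+F_i^2/2].$$
It starts at zero. A correction of type $i$ changes it by at most
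$$2^{i-1}\big(-\tau|e_{i-1}(q)-e_i(q)|+\tau^2/2+\tau^2/4\big)<-2^i\tau^2/8.$$
An abort therefore implies $\Phi<-T\tau^2/8$. We show that this is unlikely. Throughout the run, $\sum_i2^iF_i=0$ and $|F_i|\le\tau T$. Note also that $\tau T\ge1$.

*Counting the possible $F_i$.* Fix $i$, the client's randomness, and all samples other than $S_i$. Call each correction and each end of a round a *step*. There are at most $2T$ steps. The *record* of layer $i$ lists the corrections of types $i$ and $i+1$, each by its step number, type, position of $q$ in the list, and sign. For $i=0$ it also contains the client's notes. There are at most $(9TR)^{2T_i}$ records.

The record lets us replay the run without $S_i$. At a recorded step, we make the recorded correction. At any other step, we make the first applicable correction of another type, or end the round if there is none. For $i\ge1$, the notes can be computed from $S_0$. Hence the final $F_i$ belongs to a set of at most $(9TR)^{2T_i}$ functions that is independent of $S_i$.

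*Bounding the potential.* Fix a function $F$ with $|F|\le\tau T$, and let $\theta=1/(2\tau T)\le1/2$. Since $\ln(1-y)\ge-y-y^2$ for $|y|\le1/2$,
$$\mathbb E\,e^{-\theta(F+F^2/2)}\le1-\theta\,\mathbb EF\le e^{-\theta\mathbb EF}.$$
By independence and Markov's inequality,
$$P_i[F+F^2/2]\ge\mathbb EF-\frac{3T_i\Lambda}{\theta m}$$
except with probability $e^{-3T_i\Lambda}$. Take a union bound over records and layers. With probability at least $1-\delta/9$, the final potential satisfies
$$\Phi\ge\mathbb E\sum_i2^iF_i-\frac{6(J+1)\tau T^2\Lambda}{m}\ge-\frac{T\tau^2}8,$$
where $\mathbb E$ is over a new instance. In this case there is no abort.

*Accuracy.* Since $T_J=1$, a run without abort has no correction of type $J$. It has $F_J=0$ and coincides with the replay of the empty record of layer $J$. That replay presents at most $TR$ functions, all independent of $S_J$. Since $m\tau^2\ge\Lambda$, Hoeffding's inequality gives $|P_Jq-\mathbb Eq|\le\tau$ for all of them, with probability at least $1-\delta/2$. When a report is made, adjacent layers agree to within $\tau$. So $|e_0(q)-\mathbb Eq|\le(J+1)\tau=\alpha$. $\diamond$

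### 5.3 The Search Algorithm

Table 3 uses one estimator for each scale. A full description of the chosen neighbor may be long. However, once the other scales are fixed, the estimator for scale $j$ influences this choice only through one element of $C_j$.

**Table 3.** Algorithm Multiscale Climbing

---

**Input:** $h_0,\varepsilon,\delta$ and the local dimension. **Output:** an approximate local optimum.

1. **For** $j=1,\dots,s$, start a copy of Layered Estimation with $K$ rounds, $R=\lceil e^{V_j}\rceil+1$, accuracy $\alpha_j=\varepsilon/(128s\gamma_j)$ and failure probability $\delta/(2s)$.
2. **Let** $h=h_0$. **Repeat** at most $K$ times:
   - (a) Draw $n$ new examples and construct $C_0,\dots,C_s$ for $h$.
   - (b) **For** each $j\ge1$, present the functions $1/2+q_z/(8\gamma_j)$, $z\in C_j$, to copy $j$. Rescale the reports to estimates $a(z)$ of $\mathbb Eq_z$.
   - (c) **Let** $z^*$ be the first element of $C_s$ that maximizes $G(z)=\sum_{j=1}^sa(z_j)$.
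   - (d) **If** $G(z^*)\le\varepsilon/2$ **Then Return** $h$. **Else Let** $h=z^*$.

---

**Theorem 2.** *For every instance-averaging utility, Multiscale Climbing solves the approximate local optimum problem with $\tilde O((\Gamma+\ln(1/\delta))/\varepsilon^2)$ examples.*

*Proof.* Fix $j$ and regard everything outside copy $j$ as its client. The client's randomness consists of the examples of step 2a and the samples of the other copies. Its note is either "stop" or the ancestor $z^*_j$.

All descendants of $z_j^*$ share the term $a(z_j^*)$ in $G$. Hence the note and the reports of the other copies determine $z^*$. Those reports depend only on the other copies' samples and the lists they have received. By induction, every list is determined by the client's randomness and its notes, so Lemma 2 applies.

With probability at least $1-\delta$, Lemma 1 holds in all rounds and Lemma 2 holds for all copies. Every $a(z)$ then has error at most $\varepsilon/(16s)$, and so
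$$|G(z)-(f(z)-f(h))|\le\varepsilon/8\quad\text{for all }z\in C_s.$$
Each move raises $f$ by more than $3\varepsilon/8$, so the algorithm returns within $K$ rounds. When it returns, Lemma 1(b) gives $f(h')-f(h)\le\varepsilon/2+\varepsilon/8+\varepsilon/8<\varepsilon$ for all $h'\in N(h)$.

Step 2a draws at most $Kn=\tilde O((\Gamma+\ln(1/\delta))/\varepsilon^2)$ examples. Copy $j$ has $T=\tilde O(1/\varepsilon)$ and draws $\tilde O(\gamma_j(V_j+\ln(1/\delta))/\varepsilon^2)$ examples. Summing over $j$ completes the proof. $\diamond$

If $u$ is $0/1$-valued and every neighborhood has VC dimension at most $v\ge1$, then $\Gamma\le v+1$. For fixed confidence, $\tilde O(v/\varepsilon^2)$ examples suffice. This matches the agnostic lower bound quoted in Section 4.

## 6 A Matching Lower Bound

When $\dim(\gamma)$ grows like $\gamma^{-\beta}$, one neighborhood can be estimated from $\tilde O(\varepsilon^{-\max\{2,\beta\}})$ examples [18]. Theorem 2 asks for more as soon as $\beta>1$. We now show that this is unavoidable.

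Our hypotheses are conjunctions of conditions. An algorithm that wants a condition to cover most of the *population* will have to let it exclude many of its own *examples*. These examples then tell it nothing about the later conditions.

**Parameters.** Fix $\varepsilon\le1/256$ and an integer $A\ge1$. Let
$$\lambda=16\varepsilon,\quad K=\Big\lfloor\frac1{128\varepsilon}\Big\rfloor,\quad\kappa=\frac1{\sqrt{A+1}},\quad\tau=\frac{\varepsilon\kappa}{100},\quad\zeta=\frac\lambda{400}.$$
Dimensions $d_0,\dots,d_{K-1}$ are chosen below. Let $U_t$ be a finite subset of the unit ball of $\mathbb R^{d_t}$ that contains $0$, such that every unit vector has inner product at least $0.9$ with one of its members.

A *path* of length $t\le K$ is a sequence $\pi=((v_0,c_0),\dots,(v_{t-1},c_{t-1}))$, where $v_i\in U_i$ and $c_i$ is a multiple of $\tau$ in $[\kappa/4,2]$.

**Instances.** The empty path covers every instance. If a path $\pi$ of length $t<K$ covers $x$, then $x$ has an attribute $x_\pi\in\{\pm d_t^{-1/2}\}^{d_t}$. The extension of $\pi$ by $(v,c)$ covers $x$ exactly when $\pi$ does and
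$$|\langle v,x_\pi\rangle-c|\le2\tau.$$
An instance has no attributes for paths that do not cover it.

**Hypotheses.** A hypothesis is a pair $(\pi,v)$, where $\pi$ has length $t$ and $v\in U_t$. Its instance utility is zero if $\pi$ does not cover $x$. Otherwise,
$$u((\pi,v),x)=\tfrac12+3\lambda t+\lambda\,\mathrm{clip}(\langle v,x_\pi\rangle/\kappa),$$
where clip truncates to $[-2,2]$. For $t=K$, only $v=0$ is allowed and the last term is omitted. All values lie in $[0,1]$.

The neighbors of $(\pi,v)$ are the *root* $(\emptyset,0)$, all *siblings* $(\pi,v')$, and, if $t<K$, all *children* $(\pi',0)$ in which $\pi'$ extends $\pi$ by $(v,c)$ for some $c$.

**Lemma 3.** *We have $\dim(\gamma)\le9+1024A\varepsilon^2/\gamma^2$ for all $\gamma$, and $\dim(\gamma)\le9$ for $\gamma>32\varepsilon$.*

*Proof.* Suppose that $N((\pi,v))$ $\gamma$-shatters $x^1,\dots,x^n$ with $n\ge9$. The children correspond to intervals of the single statistic $\langle v,x_\pi\rangle$. Together with the root, they realize at most $n^2+2\le2^n/4$ sign patterns. For at least half of all patterns $\sigma$, both $\sigma$ and $-\sigma$ are therefore realized by siblings, with vectors $v'$ and $v''$, say.

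These siblings differ by at least $2\gamma$ on each $x^i$. Hence $\pi$ covers all $x^i$, and $\gamma\le2\lambda=32\varepsilon$. Since clip is monotone and $1$-Lipschitz, $\sigma_i\langle v'-v'',x^i_\pi\rangle\ge2\gamma\kappa/\lambda$ for all $i$. Summing gives $\|\sum_i\sigma_ix^i_\pi\|\ge n\gamma\kappa/\lambda$.

The mean of $\|\sum_i\sigma_ix^i_\pi\|^2$ over all patterns is $n$. Thus $(n\gamma\kappa/\lambda)^2\le2n$, which gives $n\le512(A+1)\varepsilon^2/\gamma^2$. $\diamond$

**A random distribution.** For every path $\pi$ of length $t<K$ and each of its $d_t$ coordinates, draw an independent probability from $\mathrm{Beta}(A/2,A/2)$. These probabilities define $D$. To generate an instance, draw all coordinates of all $x_\pi$ independently, each positive with its given probability. Then delete the attributes of paths that do not cover the instance. Let $\mu_\pi$ be the mean of $x_\pi$ before deletion. It is also the mean given that $\pi$ covers $x$.

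Consider $m\le A/\varepsilon$ examples $x^1,\dots,x^m$ before deletion. Over the joint choice of $D$ and the examples, $\|\mu_\pi\|^2$ is an average of $d_t$ independent bounded variables with mean $\kappa^2$. The same is true of $\langle x^i_\pi,x^j_\pi\rangle$ for $i\ne j$.

The number of paths of length $t$ does not depend on $d_t$. We can therefore choose $d_0,d_1,\dots$ successively so large that $2e^{-\tau^2d_t/2}\le\zeta$ and that, with probability at least $19/20$,
$$0.9\kappa\le\|\mu_\pi\|\le1.1\kappa\quad\text{and}\quad\langle x^i_\pi,x^j_\pi\rangle\le2\kappa^2\qquad\text{for all }\pi\text{ and }i\ne j.\tag{3}$$
For fixed $D$, $\pi$ and $v$, Hoeffding's inequality also gives
$$\Pr\big[|\langle v,x_\pi-\mu_\pi\rangle|>\tau\ \big|\ \pi\text{ covers }x\big]\le\zeta.\tag{4}$$

**Lemma 4.** *Assume (3), and let $(\pi,v)$ have no neighbor that is more than $\varepsilon$ better. Then $\pi$ has length $K$. Moreover, if $\pi_t$ is its prefix of length $t$, then $|c_t-\langle v_t,\mu_{\pi_t}\rangle|\le3\tau$ for all $t<K$.*

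*Proof.* Let $g$ be the probability that $\pi$ covers a random instance. If $g<1/4$, the root is better by more than $1/4$. So $g\ge1/4$.

Suppose that $\pi$ is shorter than $K$. By (3) and (4), for every $v'$ the conditional mean of $\mathrm{clip}(\langle v',x_\pi\rangle/\kappa)$ is within $0.02$ of $\langle v',\mu_\pi\rangle/\kappa$. There are two cases.

- If $\langle v,\mu_\pi\rangle\le\kappa/2$, take a sibling with $\langle v',\mu_\pi\rangle\ge0.81\kappa$. It is better by at least $0.27g\lambda>\varepsilon$.
- Otherwise, take a child with $|c-\langle v,\mu_\pi\rangle|\le\tau$. By (4), it retains at least a fraction $1-\zeta$ of the covered instances. It is better by at least $g(3\lambda-\zeta-2\lambda)>\varepsilon$.

Both cases are contradictions, so $\pi$ has length $K$. Finally, if $|c_t-\langle v_t,\mu_{\pi_t}\rangle|>3\tau$ for some $t$, then (4) gives $g\le\zeta<1/4$. $\diamond$

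**Theorem 3.** *For the problem constructed above, every algorithm that draws at most $2^{-16}A/\varepsilon$ examples returns an approximate local optimum with probability below $1/10$ for some $D$. This holds regardless of its time and memory.*

*Proof.* Choose $D$ at random as above, and give the algorithm $m=\lfloor2^{-16}A/\varepsilon\rfloor$ examples. Let $I_\pi$ be the set of examples covered by $\pi$.

The likelihood of the observed sample is a product over paths $\pi$, examples in $I_\pi$, and coordinates. Given the sample, all coordinates of all $\mu_\pi$ are therefore independent. By conjugacy of the Beta distribution, the posterior mean is
$$\hat\mu_\pi=\frac1{|I_\pi|+A}\sum_{i\in I_\pi}x^i_\pi.\tag{5}$$

The sample and the algorithm's random choices determine the returned path. Applying Hoeffding's inequality to the posterior shows that, except with probability $K\zeta\le1/3200$, every step of that path satisfies
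$$|\langle v_t,\mu_{\pi_t}-\hat\mu_{\pi_t}\rangle|\le\tau.\tag{6}$$
Thus (3) and (6) both hold with probability above $9/10$. Suppose that they hold and that the algorithm succeeds. We derive a contradiction.

Fix $t<K$. Let $n=|I_{\pi_t}|$, and let $B_t=I_{\pi_t}\setminus I_{\pi_{t+1}}$ be the examples excluded in this step. Lemma 4 and (6) give $\langle v_t,\hat\mu_{\pi_t}\rangle\ge c_t-4\tau$. Each example that remains covered has $\langle v_t,x^i_{\pi_t}\rangle\le c_t+2\tau$. By (5),
$$\sum_{i\in B_t}\langle v_t,x^i_{\pi_t}\rangle\ge(n+A)(c_t-4\tau)-n(c_t+2\tau)\ge Ac_t-6\tau(n+A)\ge\frac{A\kappa}8.$$
The last step uses $c_t\ge\kappa/4$ and $n+A\le2A/\varepsilon$. Since $\|v_t\|\le1$, (3) yields
$$\frac A{128}\le\Big\|\sum_{i\in B_t}x^i_{\pi_t}\Big\|^2\le|B_t|+\frac{2|B_t|^2}A.$$
Hence $|B_t|>A/200$. The sets $B_t$ are disjoint and $K\ge1/(256\varepsilon)$, so $m>A/(51200\varepsilon)$. This contradicts the choice of $m$.

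The success probability is thus below $1/10$ on average over $D$, and hence for some $D$. $\diamond$

By Markov's inequality, the bound $\Omega(A/\varepsilon)$ also holds for the expected sample size of a sequential algorithm with $\delta\le1/2$. We can now state the resulting rate.

**Corollary 2.** *Fix $\beta\ge0$ and a sufficiently small constant $\delta$. Among instance-averaging problems with $\dim(\gamma)\le10\gamma^{-\beta}$ for $2^{-11}\varepsilon\le\gamma\le1$, the worst-case sample complexity of the approximate local optimum problem is*
$$\varepsilon^{-\max\{2,\,1+\beta\}},$$
*up to factors polylogarithmic in $1/\varepsilon$.*

*Proof.* We have $\Gamma=O(\max\{1,\varepsilon^{1-\beta}\})$, so Theorem 2 gives the upper bound. Two hypotheses already require $\Omega(\varepsilon^{-2})$ examples. For $\beta>1$ and small $\varepsilon$, take $A=\lfloor2^{-32}(32\varepsilon)^{-\beta}\rfloor$. Lemma 3 gives the required bound on $\dim$, and Theorem 3 gives $\Omega(\varepsilon^{-1-\beta})$. $\diamond$

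## 7 Discussion

The sample size of local search is governed by the neighborhoods. When they are finite, have bounded VC dimension, or have exponent $\beta\le1$, the entire search needs about as many examples as its first step. This changes at $\beta=1$, although a single neighborhood remains estimable at the rate $\varepsilon^{-2}$ until $\beta=2$. From $\beta=2$ on, reusing examples saves at most logarithmic factors over a new sample in every step.

Some questions remain. Path Sampling attains the optimal sample size with little memory, but it evaluates $k^{O(1/\varepsilon)}$ hypotheses. Multiscale Climbing examines only $O(1/\varepsilon)$ neighborhoods, but it stores a weight for each reused example and loses logarithmic factors. We do not know whether one algorithm can have all these advantages.

The lower-bound instances depend on $\varepsilon$. For $\beta<2$, they obey the dimension bound only down to scales proportional to $\varepsilon$, which are the scales that the upper bound uses. Our lower bounds show that Theorem 2 is tight when $\gamma\dim(\gamma)$ is largest at either end of this range. Whether it is also tight when the maximum lies at an intermediate scale is open.
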